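# Non-occurrence of the Lavrentiev gap at normal processes of cascade Bolza problems with state constraints and arbitrary end cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of minimizing $\int_t^T\Lambda(s,z,y,u)\,ds+g(y(T),z(T))$, from a given initial state, subject to
$$y'=h(y,u),\quad z'=f(s,z,y,u),\qquad y\in\mathscr S,\quad u\in\mathscr U,\quad c_i(s,z,y)\le0 .$$
The sets $\mathscr S,\mathscr U$ and the end cost $g$ are arbitrary, and $h,f,\Lambda$ are merely Borel in $(y,u)$. In the variables $(s,z)$ we take $\Lambda$ continuous and $f$ differentiable, with a Tonelli–Morrey type bound, and the $c_i$ continuously differentiable. Suppose that the path of $y$ can be travelled with a bounded control in finite time and with finite energy. We prove that a gap between integrable and bounded controls can then occur only if the process is abnormal with respect to changes of speed along that path. This contains a theorem of Mariconda, in which $h(y,u)=b(y)u$ and $z,c_i,g$ are absent.

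If an arbitrary end cost is added to Mariconda's problem, the Lavrentiev phenomenon occurs for at most countably many final times, and every countable set of final times arises in this way. For $y'=u$, $z'=Az+Cy$, with no constraints $c_i$ and with Lagrangians as above that are bounded on bounded sets, the gap is always absent, whatever $\mathscr S$ and $g$, if and only if $\operatorname{rank}C\le1$ or $AC$ is a multiple of $C$.

**Keywords.** Lavrentiev gap; Bounded controls; End cost; Drift; Moving constraint; Normality.

**2020 Mathematics Subject Classification.** 49N60, 49K15, 49J45.

## 1. Introduction

An optimal control problem exhibits the Lavrentiev phenomenon when its infimum over bounded controls exceeds its infimum over integrable ones. Manià [9] showed that this can happen for $y'=u$ and a polynomial Lagrangian. We look for conditions that exclude it without growth assumptions and without assuming that minimizers exist.

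For autonomous Borel Lagrangians in the calculus of variations, the basic result is due to Alberti and Serra Cassano [1]; see [4, 12] for later developments. Their approximations may leave the given curve. Cellina, Ferriero and Marchini [3] used reparametrizations instead, and these respect any constraint $y\in\mathscr S$. By that method Mariconda [11, Theorem 3.1] excluded the gap for
$$\min\int_t^T\Lambda(s,y,u)\,ds:\qquad y'=b(y)u,\quad y(t)=X,\quad y\in\mathscr S,\quad u\in\mathscr U. \tag{1.1}$$
There $\mathscr U$ is a cone, and $\Lambda$ is radially convex in $u$, satisfies a Lipschitz condition (S) in time, and is bounded on the part of its effective domain where $u$ is small.

Problem (1.1) has no drift, no moving constraint and no end cost. End costs or final conditions are treated in [10, 13], still for driftless dynamics and fixed constraints, under further hypotheses on $\Lambda$ and its domain. An example of Alberti [11, Example 5.1] shows that the hypotheses of [11] do not suffice for this. Ferriero [5] treats higher order problems with all their boundary conditions, for a class of continuous Lagrangians that are convex in the highest derivative, without state constraints.

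We address the three restrictions together. Problem (1.1) is replaced by the cascade problem of the abstract, which has a second state $z$ with nonlinear dynamics. Our hypotheses are a regularity condition (S⁺) in $(s,z)$ and a condition (B), which is necessary for any approximation by reparametrizations with bounded controls. Theorem 3.1 states that, under these hypotheses, the gap can occur only at a process that is *abnormal with respect to changes of speed*. This notion involves no derivative in $y$ or $u$ and no multiplier for $\mathscr S$. With a free end point and no moving constraints every process is normal, and we recover [11, Theorem 3.1] without radial convexity.

Under (S⁺) and (B), the theorem has the following consequences.

- For problem (1.1) with an arbitrary end cost and the hypotheses of [11], the phenomenon occurs for at most countably many $T$ (Corollary 3.8). Any countable set can be exceptional (Example 6.1).
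- For (1.1) with a real valued Lagrangian, a moving obstacle causes no gap if it is touched only at interior times and with nonzero normal speed (Corollary 3.4). One contact at zero speed can produce the phenomenon (Example 6.2).
- With autonomous isoperimetric constraints and no moving constraints, there is a necessary and sufficient condition for approximation by reparametrizations (Corollary 3.5).
- For linear drifts $z'=Az+Cy$ and real valued Lagrangians, we determine exactly the pairs $(A,C)$ for which arbitrary sets $\mathscr S$ and end costs are harmless (Theorem 3.6).

The principle that a gap forces abnormality is due to Warga [18]. It was developed for relaxed, impulsive and abstract extensions in [7, 8, 14, 15, 16]; see also [6] for a link between normality and the Lavrentiev phenomenon. That theory needs data that are regular in the whole state, so it does not apply directly to (1.1). Here we freeze the curve $y$, regard $(s,z)$ as the state, and regard the speed along the curve as the control. This transformation is classical in proofs of the Du Bois-Reymond condition (see, e.g., [2]). The separation, chattering and fixed point arguments that follow are in Warga's tradition. The idea of slowing down to a fixed speed, which makes convexity unnecessary, comes from [1].

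The cascade structure cannot simply be dropped: the conclusion fails for $y'=b(s)u$ with $b$ affine in $s$ (Example 6.3).

## 2. Assumptions, the gap and normality

### 2.1. Basic Assumptions

Let $n,m\ge1$ and $d,\ell\ge0$. If $d=0$ there is no variable $z$, and if $\ell=0$ there are no constraints $c_i$. We write $x=(s,z)\in\mathbb R^{1+d}$ and, along a trajectory, $x(s)=(s,z(s))$. The initial data $t,X,Z$ are fixed. Throughout the paper:

- $h:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is Borel and bounded on bounded sets;
- $f(x,y,v)\in\mathbb R^d$ and $\Lambda(x,y,v)\in[0,+\infty]$ are Borel on $\mathbb R^{1+d}\times\mathbb R^n\times\mathbb R^m$, and $\{\Lambda<+\infty\}=\mathbb R^{1+d}\times D$ for some set $D$;
- $c_1,\dots,c_\ell:\mathbb R^{1+d}\times\mathbb R^n\to\mathbb R$ are continuous, together with their gradients $\nabla_xc_i$;
- $\mathscr S\subset\mathbb R^n$, $\mathscr U\subset\mathbb R^m$ and $g:\mathbb R^n\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are arbitrary.

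A *process* on $I=[t,T]$ is a triple $\pi=(y,z,u)$, with $y,z$ absolutely continuous and $u\in L^1$, such that
$$\begin{cases}y'=h(y,u),\quad z'=f(x,y,u),\quad u\in\mathscr U\quad\text{a.e.},\\ y(t)=X,\quad z(t)=Z,\quad y(I)\subset\mathscr S,\end{cases}\qquad F(\pi):=\int_I\Lambda(x,y,u)\,ds<+\infty .$$
It is *admissible* if moreover $c_i(x,y)\le0$ on $I$ for every $i$. Problem $(\mathscr P_T)$ is to minimize $J(\pi):=F(\pi)+g(y(T),z(T))$ among the admissible processes on $[t,T]$. Final constraints are included, since $g$ may take the value $+\infty$.

We write $|E|$ for Lebesgue measure, $\chi_E$ for the characteristic function of $E$, and $\mathbb B$ for the closed unit ball of $\mathbb R^{1+d}$.

### 2.2. The gap and the phenomenon

Processes $\pi_k$ on $[t,T_k]$ *converge to $\pi$ in norm and energy* if $T_k\to T$ and, after extension by zero,
$$\big(y_k',\,z_k',\,u_k,\,\Lambda(x_k,y_k,u_k)\big)\to\big(y',\,z',\,u,\,\Lambda(x,y,u)\big)\quad\text{in }L^1(\mathbb R).$$

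**Definition 2.1.** There is *no Lavrentiev gap* at an admissible process $\pi$ on $I$ if $\pi$ is the limit in norm and energy of admissible processes $\pi_k$ on $I$ with $u_k\in L^\infty$ and $\limsup_kJ(\pi_k)\le J(\pi)$.

Let $V(T)$ be the infimum of $(\mathscr P_T)$, and $V_\infty(T)$ the infimum over admissible processes with bounded controls. The *Lavrentiev phenomenon* occurs if $V(T)<V_\infty(T)$.

### 2.3. Condition (S⁺)

**Condition (S⁺).** For each $(y,v)\in D$, the function $\Lambda(\cdot,y,v)$ is continuous and $f(\cdot,y,v)$ is differentiable. For each $R>0$ there is $\beta_R$ such that
$$\Lambda(\tilde x,y,v)+|f(\tilde x,y,v)|+\|D_xf(\tilde x,y,v)\|\le\beta_R\big(1+|v|+\Lambda(x,y,v)\big) \tag{2.1}$$
whenever $(y,v)\in D$ and $|x|,|\tilde x|,|y|\le R$.

The requirements on $f$ hold, for example, for every control-affine $f$ with $C^1$ coefficients.

**Remark 2.2.** For $d=0$, Condition (S) of [11] asks that, for bounded $y$, $(y,v)\in D$ and a.e. $s$,
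$$|\Lambda(s_2,y,v)-\Lambda(s_1,y,v)|\le\big(\kappa\Lambda(s,y,v)+\beta|v|+\gamma(s)\big)|s_2-s_1|$$
for all $s_1,s_2\in I$ within distance $\varepsilon_*$ of $s$, where $\gamma\in L^1(I)$. This implies (S⁺), once $\Lambda$ is extended as a constant in time on either side of $I$.

Indeed, cover $I$ by finitely many open intervals of radius $\delta\le\varepsilon_*$, with $\kappa\delta\le1/2$, centred at points where the inequality holds and $\gamma$ is finite. On each interval $\Lambda(\cdot,y,v)$ is Lipschitz, and $1+|v|+\Lambda(\cdot,y,v)$ is comparable to its value at the centre, uniformly in $(y,v)$. Chaining these comparisons gives (2.1). Continuity in time also shows that the Lebesgue–Borel Lagrangians of [11] are Borel.

### 2.4. Retimings

Fix a process $\pi=(y,z,u)$ on $I$. A *retiming* of $\pi$ is a measurable pair $\rho=(\mu,w):I\to\,]0,+\infty[\,\times\mathbb R^m$ such that
$$w\in\mathscr U,\qquad(y,w)\in D,\qquad\mu\,h(y,w)=y'\qquad\text{a.e. in }I.$$
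Thus the piece of path covered by $\pi$ in time $d\sigma$ is now covered with the control $w$ in time $\mu\,d\sigma$. The retiming is *summable* if
$$M_\rho:=\mu\,\big(1+|w|+\Lambda(x,y,w)\big)\in L^1(I).$$
The trivial retiming $\rho_0:=(1,u)$ is summable. A *splice* of a family of retimings is a retiming that agrees, on each set of a finite measurable partition of $I$, with $\rho_0$ or with a member of the family.

A process $\tilde\pi$ on $[t,\tilde T]$ is a *reparametrization* of $\pi$ if $\tilde y\circ\varphi=y$ for an absolutely continuous bijection $\varphi:I\to[t,\tilde T]$ with $\varphi'>0$ a.e. By the chain rule, a change of variables and (2.1), the pair $(\varphi',\tilde u\circ\varphi)$ is then a summable retiming. We call it the retiming of $\tilde\pi$. Hence the next condition is necessary for the existence of even one reparametrization with a bounded control.

**Condition (B).** The process $\pi$ has a summable retiming $\bar\rho=(\bar\mu,\bar w)$ with $\bar w\in L^\infty$.

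The structure assumed in [11] is the *controlled-linear case*:

**(CL)** $h(y,v)=b(y)v$, the set $\mathscr U$ is a cone, and $(y,v)\in D$ implies $(y,rv)\in D$ for $0<r\le1$.

**Remark 2.3.** In case (CL), suppose that for some $r>0$
$$\int_{\{|u|>r\}}|u|\,\Lambda\Big(x,y,r\frac u{|u|}\Big)\,d\sigma<+\infty. \tag{2.2}$$
Then (B) holds with $\bar\mu=\max\{1,|u|/r\}$ and $\bar w=u/\bar\mu$. Condition (2.2) follows from the boundedness hypothesis $(\mathrm B^w_{y,\Lambda})$ of [11]. It holds for every process if $\Lambda$ is bounded on bounded sets.

Condition (B) also allows some drifts in the equation for $y$. Let $h(y,v)=b(y)(v-v_0(y))$ with $v_0$ Borel and locally bounded, let $\mathscr U=\mathbb R^m$, and let $\Lambda$ be bounded on bounded sets. Then one can take $\bar\mu=\max\{1,|u-v_0(y)|\}$ and $\bar w=v_0(y)+(u-v_0(y))/\bar\mu$.

### 2.5. Normality

Assume (S⁺) and let $\pi$ be admissible. Put $G:=(1,f)$, so that $x'=G(x,y,u)$. By (2.1), $D_xG(x,y,u)$ is integrable on $I$. Let $\Phi(\tau,\sigma)$ be the transition matrix of $\eta'=D_xG(x,y,u)\eta$. Define the contact sets and, for a retiming $\rho=(\mu,w)$, the increment
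$$I_i:=\{\sigma\in I:c_i(x(\sigma),y(\sigma))=0\},\qquad\Delta_\rho:=\mu\,G(x,y,w)-G(x,y,u).$$

**Definition 2.4.** Let $K\subset\mathbb R^{1+d}$ be a convex cone containing $0$, and let $\mathscr R$ be a family of retimings of $\pi$. We call $\pi$ *$(K,\mathscr R)$-abnormal* if there are $q\in\mathbb R^{1+d}$ and finite nonnegative Borel measures $\nu_i$ on $I_i$, not all zero, with the following properties:

1. $q\cdot\kappa\le0$ for all $\kappa\in K$;
2. for every $\rho\in\mathscr R$ we have $p\cdot\Delta_\rho\ge0$ a.e., where
$$p(\sigma):=\Phi(T,\sigma)^\top q+\sum_i\int_{]\sigma,T]}\Phi(\tau,\sigma)^\top\nabla_xc_i(x(\tau),y(\tau))\,d\nu_i(\tau). \tag{2.3}$$

Otherwise $\pi$ is *$(K,\mathscr R)$-normal*. We omit $\mathscr R$ when it is the family of all retimings.

Property 2 is Pontryagin's minimum condition, with zero cost multiplier, for the system $\xi'=\mu\,G(\xi,y(\sigma),w)$. The cone $K$ describes the allowed displacements of $(T,z(T))$. If some $c_i$ is active at $t$, a Dirac mass at $t$ makes $\pi$ abnormal. Constraints that involve $y$ alone should be put into $\mathscr S$, which does not enter the definition.

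## 3. Non-occurrence of the gap and of the phenomenon

In Sections 3–5 the Basic Assumptions and Condition (S⁺) are in force.

### 3.1. Non-occurrence of the gap

**Theorem 3.1 (No gap at normal processes).** *Let $\pi=(y,z,u)$ be an admissible process on $I$ that satisfies* (B). *Let $K\ni0$ be a convex cone, and let $\mathscr R$ be a family of retimings that contains $\bar\rho$. If $\pi$ is $(K,\mathscr R)$-normal, then $\pi$ is the limit in norm and energy of admissible processes $\pi_k$ on $[t,T_k]$ such that:*

1. *$u_k$ is bounded and $y_k$ is Lipschitz;*
2. *$\pi_k$ is a reparametrization of $\pi$ whose retiming is a splice of $\mathscr R$; in particular $y_k(T_k)=y(T)$;*
3. *$\big(T_k-T,\;z_k(T_k)-z(T)\big)\in K$.*

*In particular, if $\pi$ is $\{0\}$-normal, there is no Lavrentiev gap at $\pi$, whatever the end cost.*

The proof is given in Section 4.

**Corollary 3.2 (Free end point).** *Let $\ell=0$, let $g$ be upper semicontinuous, and let $\pi$ satisfy* (B) *with $\bar\mu\ge1$. Then there is no gap at $\pi$. Moreover one can take $y_k=y\circ\psi_k$ with $\psi_k:I\to I$ injective and $1$-Lipschitz.*

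*Proof.* Take $K=\mathbb R^{1+d}$ and $\mathscr R=\{\bar\rho\}$. Property 1 of Definition 2.4 forces $q=0$, so $\pi$ is normal. The changes of time given by Theorem 3.1 satisfy $\varphi_k'\ge1$. Thus $T_k\ge T$, and it suffices to restrict $\pi_k$ and $\psi_k=\varphi_k^{-1}$ to $I$. ∎

**Remark 3.3.** By Remarks 2.2 and 2.3, the case (CL), $d=0$, $g=0$ of Corollary 3.2 contains [11, Theorem 3.1]. Radial convexity is not used, and $y_k\to y$ in $W^{1,1}$ even when $b$ is not Lipschitz.

**Corollary 3.4 (End costs, moving obstacles, drift).** *Assume* (CL), *and let $\pi$ be admissible and satisfy* (B). *There is no gap at $\pi$ in each of the following cases.*

1. *$\ell=0$, the function $g(y(T),\cdot)$ is upper semicontinuous (no restriction if $d=0$), and for some $r>1$ we have $(y,ru)\in D$ on a set of positive measure.*
2. *$d=0$, $\Lambda$ is real valued, $g$ is arbitrary, and no $c_i$ is active at $t$ or at $T$. At each contact time, the derivatives $\partial_sc_i$ of the active constraints are all positive or all negative.*
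3. *$\ell=0$, $\Lambda$ is real valued, $g$ is arbitrary, $f=f(x,y)$ is of class $C^1$, and no nonzero solution of $\zeta'=-D_zf(x,y)^\top\zeta$ satisfies*
$$\zeta\cdot D_yf(x,y)\,y'=0\quad\text{a.e. in }I. \tag{3.1}$$

*Proof.* (1) Take $K=\{0\}\times\mathbb R^d$. A multiplier has the form $q=(q_0,0)$. The first row of $D_xG$ vanishes, so $p\equiv q$ and $q_0(\mu-1)\ge0$ a.e. for every retiming. Use $(2,u/2)$, and then $(1/r,ru)$ on the given set and $\rho_0$ elsewhere. We get $q_0=0$, so $\pi$ is $K$-normal. Theorem 3.1 gives $T_k=T$, $y_k(T)=y(T)$ and $z_k(T)\to z(T)$.

In (2) and (3) we show that $\pi$ is $\{0\}$-normal. Both $(2,u/2)$ and $(1/2,2u)$ are retimings, and $G$ does not depend on the control. Hence any multiplier satisfies $p\cdot G(x,y)=0$ a.e.

(2) Here $G=1$, so $q+\sum_i\int_{]\sigma,T]}\partial_sc_i\,d\nu_i=0$ for a.e. $\sigma$. Therefore the measure $\sum_i\partial_sc_i\,\nu_i$ vanishes on $]t,T[$. The sign condition excludes cancellation, and there is no mass at $t$ or $T$. So all $\nu_i$ vanish, and then $q=0$.

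(3) Write $p=(p_0,\zeta)$. We have $p'=-D_xG^\top p$, and in particular $\zeta'=-D_zf^\top\zeta$. Differentiating $p\cdot G=0$ and using $x'=G$ gives (3.1). Hence $\zeta\equiv0$, and then $p_0=p\cdot G=0$. ∎

Normality is sufficient but not necessary. When $f$ does not depend on $x$, a suitable choice of $K$ and $\mathscr R$ gives an exact criterion, which covers abnormal processes too. It applies to (1.1) with an end cost and any number of autonomous isoperimetric constraints satisfying (2.1).

**Corollary 3.5.** *Let $\ell=0$ and $f=f(y,v)$. For a process $\pi$ on $I$ the following are equivalent:*

- (a) *$\pi$ has at least one reparametrization on $I$ with a bounded control and the same final state;*
- (b) *$\pi$ is the limit in norm and energy of such reparametrizations.*

*Proof.* Assume (a), and let $\bar\rho$ be the retiming of that reparametrization. Then (B) holds and $\int_I\Delta_{\bar\rho}=0$. Let $W$ be the smallest subspace that contains $\Delta_{\bar\rho}(\sigma)$ for a.e. $\sigma$. Take $K=W^\perp$ and $\mathscr R=\{\bar\rho\}$.

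A multiplier satisfies $p\equiv q\in W$ and $q\cdot\Delta_{\bar\rho}\ge0$. Since the integral vanishes, $q\cdot\Delta_{\bar\rho}=0$ a.e., and so $q=0$. Theorem 3.1 therefore applies. The displacement in its Claim 3 is the integral of $\Delta_{\bar\rho}$ over a subset of $I$, so it lies in $W\cap W^\perp=\{0\}$. This proves (b). The converse is obvious. ∎

For linear drifts we determine exactly when no normality hypothesis is needed. The proof is in Section 5.

**Theorem 3.6 (Linear drifts).** *Let $\ell=0$ and $f=Az+Cy$, with constant matrices $A$ and $C$.*

1. *Suppose that $\operatorname{rank}C\le1$ or that $AC=\lambda C$ for some $\lambda\in\mathbb R$. Assume* (CL) *and let $\Lambda$ be real valued. Then, for all $\mathscr S$ and $g$, there is no gap at any process that satisfies* (B).
2. *For every other pair $(A,C)$ and every $I$, the phenomenon occurs for some problem with $h(y,v)=v$, $\mathscr U=\mathbb R^n$, $\Lambda=0$, $\mathscr S$ compact and convex, and $g$ bounded and lower semicontinuous.*
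3. *Let $h(y,v)=v$ and $\mathscr U=\mathbb R^n$, and let $\Lambda$ be bounded on bounded sets. Then, for all $A,C$ and $g$, there is no gap at any process such that $y(I)$ meets the interior of $\mathscr S$.*

**Remark 3.7.** Consider $\int_I\Lambda(s,\xi,\dots,\xi^{(k)})\,ds$ for $\xi:I\to\mathbb R^n$, with $\xi^{(k-1)}\in\mathscr S$ and with $\xi,\dots,\xi^{(k-1)}$ prescribed at both ends. Put $y=\xi^{(k-1)}$ and $z=(\xi,\dots,\xi^{(k-2)})$. Among Lagrangians that are bounded on bounded sets and satisfy (S⁺), the gap is absent for all $\mathscr S$ and all boundary data exactly when $k\le2$ or $n=1$. For open $\mathscr S$ it is absent for all $k$ and $n$. No continuity or convexity in the two highest derivatives is required.

### 3.2. Non-occurrence of the phenomenon

If there is no gap along a minimizing sequence, the phenomenon does not occur. The next result does not assume normality.

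**Corollary 3.8 (Countably many exceptional times).** *Assume* (CL) *and $\ell=0$. Suppose that every process, on every interval $[t,T]$, satisfies* (2.2) *for some $r>0$. Let $g(y,\cdot)$ be upper semicontinuous for each $y$ (no restriction if $d=0$). Then*
$$\limsup_{\delta\to0^+}V_\infty(T+\delta)\le V(T)\le V_\infty(T)\qquad\text{for all }T>t, \tag{3.2}$$
*and $V(T)=V_\infty(T)$ for all but countably many $T$.*

*Proof.* Let $\pi$ be a process on $[t,T]$, and take $\bar\rho$ as in Remark 2.3. Choose a set $E$ of positive measure on which $|u|$ and $\Lambda(x,y,u/2)$ are bounded. The retiming equal to $(2,u/2)$ on $E$ and to $\rho_0$ elsewhere is summable.

Let $0<\delta<|E|$. Choose $\lambda$ so large that $S=\{|u|>\lambda\}$ is disjoint from $E$ and $\int_S\bar\mu<\delta$. Choose $E_\delta\subset E$ of measure $\delta-\int_S(\bar\mu-1)$. Use $\bar\rho$ on $S$, $(2,u/2)$ on $E_\delta$, and $\rho_0$ elsewhere.

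This splice has a bounded control, satisfies $\int_I\mu=|I|+\delta$, and differs from $\rho_0$ on a set of measure at most $2\delta$. By Lemma 4.2 below, for small $\delta$ it defines a reparametrization on $[t,T+\delta]$, and these converge to $\pi$ in norm and energy. Hence $\limsup_{\delta\to0^+}V_\infty(T+\delta)\le J(\pi)$, which gives (3.2).

We conclude with a classical counting argument. If $V(T)<V_\infty(T)$, then by (3.2) there are a rational $a$ and $\delta_T>0$ such that $V_\infty(T)>a$ and $V_\infty<a$ on $]T,T+\delta_T[$. For fixed $a$ these intervals are pairwise disjoint, so there are countably many. ∎

## 4. Proof of Theorem 3.1

### 4.1. A separation lemma

Call a retiming *tame* if it equals some $\rho=(\mu,w)\in\mathscr R$ on a measurable set where $M_\rho+M_{\rho_0}+|w|$ is bounded, and equals $\rho_0$ elsewhere. Tame retimings are summable splices of $\mathscr R$. For tame $\rho$ put
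$$\eta_\rho(\tau):=\int_t^\tau\Phi(\tau,\sigma)\Delta_\rho(\sigma)\,d\sigma .$$
This is the solution of $\eta'=D_xG(x,y,u)\eta+\Delta_\rho$ with $\eta(t)=0$.

**Lemma 4.1.** *Let $\pi$ be $(K,\mathscr R)$-normal. There are tame retimings $\rho_1,\dots,\rho_N$ and continuous maps $\theta_1,\dots,\theta_N:\mathbb B\to[0,+\infty[$ and $\kappa:\mathbb B\to K$ such that, for all $a\in\mathbb B$, the function $\eta_a:=\sum_j\theta_j(a)\eta_{\rho_j}$ satisfies*
$$\eta_a(T)-\kappa(a)=a,\qquad\nabla_xc_i(x,y)\cdot\eta_a\le-1\ \text{ on }I_i\quad(1\le i\le\ell). \tag{4.1}$$

*Proof.* Let $\mathscr V$ be the set of finite nonnegative combinations of the $\eta_\rho$ with $\rho$ tame. Let $Y=\prod_iC(I_i)$, where empty contact sets are omitted. Consider the convex cone
$$\mathscr C:=\Big\{\Big(\eta(T)-\kappa,\ \big(\nabla_xc_i(x,y)\cdot\eta+\gamma_i\big)_i\Big):\ \eta\in\mathscr V,\ \kappa\in K,\ \gamma\in Y,\ \gamma\ge0\Big\}\subset\mathbb R^{1+d}\times Y.$$

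We claim that a continuous linear form which is nonnegative on $\mathscr C$ is zero. By the Riesz theorem, such a form is a pair $(q,(\nu_i)_i)$. Varying $\kappa$ and $\gamma$ gives $q\cdot\kappa\le0$ on $K$ and $\nu_i\ge0$. With $p$ as in (2.3), Fubini's theorem gives, for every tame $\rho$,
$$\int_Ip\cdot\Delta_\rho\,d\sigma=q\cdot\eta_\rho(T)+\sum_i\int\nabla_xc_i(x,y)\cdot\eta_\rho\,d\nu_i\ge0 .$$
So if $\rho\in\mathscr R$, the integral of $p\cdot\Delta_\rho$ is nonnegative on each measurable subset of $\{M_\rho+M_{\rho_0}+|w|\le j\}$, for every $j$. These sets exhaust $I$ up to a null set, whence $p\cdot\Delta_\rho\ge0$ a.e. Normality now proves the claim.

Apply the claim to forms with $\nu=0$. The projection of $\mathscr C$ on $\mathbb R^{1+d}$ is then a convex cone contained in no closed half-space, so it is all of $\mathbb R^{1+d}$. Let $a_0,\dots,a_{d+1}$ be the vertices of a simplex containing $\mathbb B$, and choose points $(a_j,\gamma^j)\in\mathscr C$. Then $\mathscr C$ contains every $(a,\gamma)$ with $a\in\mathbb B$ and $\gamma\ge\max_j\|\gamma^j\|_\infty$. Thus $\mathscr C$ has interior points.

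By the claim and the Hahn–Banach theorem, $0$ is an interior point of $\mathscr C$, so $\mathscr C$ is the whole space. In particular $(a_j,-1)\in\mathscr C$ for each $j$. This gives $\eta^j\in\mathscr V$ and $\kappa^j\in K$ with $\eta^j(T)-\kappa^j=a_j$ and $\nabla_xc_i\cdot\eta^j\le-1$ on $I_i$. Combining them with the barycentric coordinates of $a$ yields (4.1). ∎

### 4.2. Change of variables and convergence

We use the following standard facts (see, e.g., [17]). Let $\varphi$ be absolutely continuous on $I$ with $\varphi'>0$ a.e. Then its inverse $\psi$ is absolutely continuous, and both maps preserve null sets and measurable sets. If $\xi$ is absolutely continuous, so are $\xi\circ\varphi$ and $\xi\circ\psi$. The chain rule and the change of variables formula hold for both maps.

Fix a finite family $\mathscr F$ of summable retimings of a process $\pi$, with $\rho_0\in\mathscr F$. Put
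$$R=\|x\|_\infty+\|y\|_\infty+1,\qquad M:=(1+\beta_R)\sum_{\rho\in\mathscr F}M_\rho\in L^1(I).$$
Note that $M\ge1$. For a splice $\rho=(\mu,w)$ of $\mathscr F$ and $e\in\mathbb B$, set
$$G_\rho(\sigma,e):=\mu(\sigma)\,G\big(x(\sigma)+e,\,y(\sigma),\,w(\sigma)\big).$$
By (2.1), for a.e. $\sigma$ and all $e\in\mathbb B$,
$$\max\big\{|G_\rho|,\ \|D_eG_\rho\|,\ \mu|w|,\ \mu\Lambda(x+e,y,w)\big\}\le(1+\beta_R)M_\rho\le M. \tag{4.2}$$
Extend $G_\rho$ to all $e$ by composing with the projection onto $\mathbb B$. It remains bounded by $M(\sigma)$ and $M(\sigma)$-Lipschitz in $e$. Hence the Cauchy problem
$$e'=G_\rho(\sigma,e)-G_{\rho_0}(\sigma,0),\qquad e(t)=0$$
has a unique solution $e_\rho$ on $I$, and $e_{\rho_0}=0$. For two splices, Gronwall's lemma gives
$$\|e_\rho-e_{\tilde\rho}\|_\infty\le2\exp(\|M\|_1)\int_{\{\rho\ne\tilde\rho\}}M\,d\sigma. \tag{4.3}$$

**Lemma 4.2.**

1. *If $\|e_\rho\|_\infty\le1$, then $\rho$ is the retiming of a reparametrization $\pi_\rho$ of $\pi$, and $x_\rho\circ\varphi=x+e_\rho$, where $\varphi(\sigma)=t+\int_t^\sigma\mu$.*
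2. *If $\rho^k$ are splices of $\mathscr F$ with $|\{\rho^k\ne\rho_0\}|\to0$, then $\pi_{\rho^k}$ is defined for large $k$ and converges to $\pi$ in norm and energy.*

*Proof.* (1) The function $\xi=x+e_\rho$ solves $\xi'=\mu G(\xi,y,w)$, and its first component is $\varphi$. With $\psi=\varphi^{-1}$, put
$$x_\rho=\xi\circ\psi,\qquad y_\rho=y\circ\psi,\qquad u_\rho=w\circ\psi .$$
The chain rule gives $x_\rho'=G(x_\rho,y_\rho,u_\rho)$ and $y_\rho'=h(y_\rho,u_\rho)$. The initial conditions and the constraints given by $\mathscr S$ and $\mathscr U$ are preserved.

Let $U\phi:=(\phi/\mu)\circ\psi$, extended by zero. This is a linear isometry of $L^1(I)$ into $L^1(\mathbb R)$, and
$$\big(y_\rho',\,z_\rho',\,u_\rho,\,\Lambda(x_\rho,y_\rho,u_\rho)\big)=U\big(y',\ \mu f(\xi,y,w),\ \mu w,\ \mu\Lambda(\xi,y,w)\big). \tag{4.4}$$
By (4.2), $u_\rho\in L^1$ and the energy is finite.

(2) By (4.3), $e_{\rho^k}\to0$ uniformly. Since $f$ and $\Lambda$ are continuous in $x$, the argument of $U_k$ in (4.4) converges in measure to $(y',z',u,\Lambda(x,y,u))$. By (4.2) it converges in $L^1(I)$. Likewise $\mu_k\to1$ in $L^1(I)$, so $\varphi_k$ tends uniformly to the identity and $T_k=\varphi_k(T)\to T$.

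It remains to show that $U_k\phi\to\phi$ in $L^1(\mathbb R)$ for each $\phi\in L^1(I)$. The $U_k$ are isometries, so we may take $\phi$ continuous with compact support in $]t,T[$. In that case
$$\|U_k\phi-\phi\|_{L^1(\mathbb R)}=\int_I|\phi-\mu_k\,\phi\circ\varphi_k|\,d\sigma+\int_{T_k}^{+\infty}|\phi|\,ds\to0 .\qquad∎$$

### 4.3. Proof of Theorem 3.1

*i) The data.* Take $\rho_j=(\mu_j,w_j)$, $\theta_j$ and $\kappa$ from Lemma 4.1. Apply Section 4.2 to $\mathscr F=\{\rho_0,\rho_1,\dots,\rho_N,\bar\rho\}$. Put $H_j:=G_{\rho_j}-G_{\rho_0}$, so that $H_j(\cdot,0)=\Delta_{\rho_j}$. By tameness and (4.2), there is a constant $\alpha$ such that, for $1\le j\le N$:

- $|u|\le\alpha$ and $|w_j|\le\alpha$ on $\{\rho_j\ne\rho_0\}$;
- $H_j$ is bounded by $\alpha$ and is $\alpha$-Lipschitz in $e$.

From now on $\varepsilon\in\,]0,1]$ is so small that $\varepsilon\sum_j\theta_j\le1$ on $\mathbb B$. All terms $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ and are uniform in $a\in\mathbb B$ and in time.

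*ii) The sets $E_j(a)$.* Divide $I$ into $r$ equal intervals. In each of them, starting from the left, place consecutive intervals that occupy the fractions $\varepsilon\theta_1(a),\dots,\varepsilon\theta_N(a)$ of its length. Let $E_j(a)$ be the union of the $j$-th intervals. Then $|E_j(a)|=O(\varepsilon)$, and $a\mapsto\chi_{E_j(a)}$ is continuous into $L^1(I)$.

For each $\phi\in L^1(I)$,
$$\sup_{a\in\mathbb B,\ \tau\in I}\Big|\int_t^\tau\big(\chi_{E_j(a)}-\varepsilon\theta_j(a)\big)\phi\,d\sigma\Big|\to0\quad\text{as }r\to\infty. \tag{4.5}$$
Indeed, the supremum is at most $2|I|/r$ when $\phi$ is the characteristic function of an interval, and the general case follows by density. Fix $r=r(\varepsilon)$ so that it is at most $\varepsilon^2$ for $\phi=\Delta_{\rho_j}$, $1\le j\le N$.

*iii) A retiming with bounded control.* Choose $\lambda=\lambda(\varepsilon)>\alpha$ so that $S=\{|u|>\lambda\}$ satisfies $\int_SM\le\varepsilon^2$. Define
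$$\rho^a:=\begin{cases}\bar\rho&\text{on }S,\\ \rho_j&\text{on }E_j(a)\setminus S,\\ \rho_0&\text{elsewhere.}\end{cases}$$
This is a splice of $\mathscr F$ and of $\mathscr R$. Its control is bounded by $\max\{\lambda,\|\bar w\|_\infty\}$, and $|\{\rho^a\ne\rho_0\}|=O(\varepsilon)$. Put $e^a:=e_{\rho^a}$. By (4.3), the map $a\mapsto e^a$ is continuous for the uniform norm.

*iv) First order expansion.* We claim that
$$\|e^a-\varepsilon\eta_a\|_\infty=o(\varepsilon). \tag{4.6}$$
Each $H_j$ vanishes on $S$, so $e=e^a$ solves
$$e'=G_{\rho_0}(\sigma,e)-G_{\rho_0}(\sigma,0)+\sum_j\chi_{E_j(a)}H_j(\sigma,e)+\chi_S\,(G_{\bar\rho}-G_{\rho_0})(\sigma,e). \tag{4.7}$$
Gronwall's lemma gives $\|e^a\|_\infty\le\alpha_1\varepsilon$, with $\alpha_1$ independent of $a$ and $\varepsilon$. Put
$$\omega_\varepsilon(\sigma):=\frac1\varepsilon\sup_{|e|\le\alpha_1\varepsilon}\big|G_{\rho_0}(\sigma,e)-G_{\rho_0}(\sigma,0)-D_xG(x,y,u)\,e\big| .$$
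By differentiability, $\omega_\varepsilon\to0$ a.e. Since $\omega_\varepsilon\le2\alpha_1M$, we get $\|\omega_\varepsilon\|_1\to0$.

Now integrate (4.7). Replacing $H_j(\sigma,e^a)$ by $\Delta_{\rho_j}$ produces an error of at most $\alpha\alpha_1\varepsilon|E_j(a)|=O(\varepsilon^2)$. Replacing next $\chi_{E_j(a)}$ by $\varepsilon\theta_j(a)$ produces an error of at most $\varepsilon^2$, by Step ii. The last term contributes at most $2\varepsilon^2$. Therefore
$$e^a(\tau)=\int_t^\tau\Big(D_xG(x,y,u)\,e^a+\varepsilon\sum_j\theta_j(a)\Delta_{\rho_j}\Big)d\sigma+o(\varepsilon).$$
The function $\varepsilon\eta_a$ solves the same equation without the remainder. Gronwall's lemma gives (4.6).

*v) The final condition.* By (4.6), for small $\varepsilon$ the continuous map $a\mapsto\eta_a(T)-e^a(T)/\varepsilon$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $a=a_\varepsilon$. At this point (4.1) gives
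$$e^a(T)=\varepsilon\big(\eta_a(T)-a\big)=\varepsilon\kappa(a)\in K. \tag{4.8}$$

*vi) The moving constraints.* By (4.6) and the continuity of $\nabla_xc_i$,
$$c_i(x+e^a,y)=c_i(x,y)+\varepsilon\,\nabla_xc_i(x,y)\cdot\eta_a+o(\varepsilon).$$
By (4.1) and compactness, $I_i$ has a relatively open neighbourhood $O_i$ in $I$ on which $\nabla_xc_i\cdot\eta_a\le-1/2$ for all $a\in\mathbb B$. On the compact set $I\setminus O_i$, the function $c_i(x,y)$ is bounded above by a negative constant. Hence $c_i(x+e^a,y)<0$ on $I$ for small $\varepsilon$.

*vii) Conclusion.* Let $\varepsilon_k\to0$, and let $\pi_k$ be the reparametrization that Lemma 4.2 associates with $\rho^{a}$ for $\varepsilon=\varepsilon_k$ and $a=a_{\varepsilon_k}$. It is admissible by Step vi, and $\pi_k\to\pi$ in norm and energy. Its control is bounded by Step iii, so $y_k'=h(y_k,u_k)$ is bounded too. Finally $x_k(T_k)-x(T)\in K$ by (4.8). ∎

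## 5. Proof of Theorem 3.6

*i) A criterion.* Assume (CL), let $\Lambda$ be real valued, and let $\pi$ satisfy (B). Let $W$ be the smallest $A$-invariant subspace that contains $Cy'(\sigma)$ for a.e. $\sigma$. Suppose that
$$\zeta\in W\quad\text{and}\quad\zeta\cdot e^{(T-\sigma)A}Cy'(\sigma)=0\ \text{ a.e.}\qquad\Longrightarrow\qquad\zeta=0. \tag{5.1}$$
We claim that $\pi$ is then the limit in norm and energy of processes on $I$ with bounded controls and the same final state.

Take $K=\{0\}\times W^\perp$. A multiplier has the form $q=(q_0,\zeta)$ with $\zeta\in W$. As in the proof of Corollary 3.4(3), it satisfies $p\cdot G=0$ and the identity in (5.1). Thus $q=0$, and Theorem 3.1 gives $T_k=T$ and $z_k(T)-z(T)\in W^\perp$. On the other hand, writing $y_k=y\circ\psi_k$,
$$z_k(T)-z(T)=\int_Ie^{(T-s)A}C\big(y(\psi_k(s))-y(s)\big)\,ds\in W .$$
Hence $z_k(T)=z(T)$, as claimed.

*ii) Proof of Claim 1.* If $AC=\lambda C$, then $e^{(T-\sigma)A}C=e^{(T-\sigma)\lambda}C$, and $W$ is the smallest subspace that contains $Cy'$ a.e. So (5.1) holds.

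If $\operatorname{rank}C\le1$, let $v$ span the range of $C$. If $Cy'=0$ a.e., then $W=\{0\}$. Otherwise the analytic function $\sigma\mapsto\zeta\cdot e^{(T-\sigma)A}v$ vanishes on a set of positive measure. Then $\zeta$ is orthogonal to all the vectors $A^jv$, which span $W$. Again (5.1) holds.

*iii) Proof of Claim 2.* First, there is $\zeta\in\mathbb R^d$ such that $C^\top\zeta$ and $C^\top A^\top\zeta$ are linearly independent. Suppose not. Then $C^\top A^\top\zeta=\lambda(\zeta)C^\top\zeta$ for $\zeta\notin\ker C^\top$. Considering $\zeta_1+\zeta_2$ shows that $\lambda(\zeta_1)=\lambda(\zeta_2)$ whenever $C^\top\zeta_1$ and $C^\top\zeta_2$ are independent. If they are dependent, compare both with a third vector, which is possible because $\operatorname{rank}C\ge2$. So $\lambda$ is constant and $AC=\lambda C$, a contradiction.

Such vectors $\zeta$ form an open set. The set $\bigcup_{s\in I}e^{(s-T)A^\top}\ker C^\top$ is null, since $\dim\ker C^\top\le d-2$. We can therefore choose $\zeta$ so that
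$$P(s):=C^\top e^{(T-s)A^\top}\zeta$$
does not vanish on $I$, and $P(T),P'(T)$ are independent. Choose orthonormal coordinates in $\mathbb R^n$ with $P_1(T)=0\ne P_1'(T)$, and let $\mathscr S=\{y:\sum_iy_i^4\le1\}$. By Hölder's inequality, the unique maximum point of $y\mapsto P(s)\cdot y$ on $\mathscr S$ is
$$y^*_i(s)=P_i(s)^{1/3}\Big(\sum_j|P_j(s)|^{4/3}\Big)^{-1/4},\qquad1\le i\le n.$$
The real cube root of an analytic function is absolutely continuous on $I$, so $y^*$ is absolutely continuous. It is not Lipschitz near $T$.

Take $X=y^*(t)$ and $Z=0$, and let $z^*$ correspond to $y^*$. Every process satisfies $\zeta\cdot z(T)=\int_IP\cdot y\,ds$. Hence $z(T)=z^*(T)$ forces $y=y^*$. Let $g(y,z)=0$ if $z=z^*(T)$, and $g=1$ otherwise. Then $V(T)=0$ and $V_\infty(T)=1$.

*iv) Proof of Claim 3.* We perturb $\pi$ so that (5.1) holds, keeping its final state. Let $W_0=\sum_{j\ge0}\operatorname{Im}(A^jC)$. The points of $]t,T[$ where $y$ is differentiable and lies in the interior of $\mathscr S$ form a set of positive measure. By analyticity we can choose distinct points $\sigma_0,\dots,\sigma_N$ in this set such that the ranges of $e^{(T-\sigma_j)A}C$, $1\le j\le N$, span $W_0$.

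For small $\delta>0$ and $\theta=(\theta_1,\dots,\theta_N)\in(\mathbb R^n)^N$, modify $y$ on the intervals $[\sigma_j,\sigma_j+\delta]$ without changing its values at their ends.

- On $[\sigma_0,\sigma_0+\delta]$, move with each of the $n$ coordinate unit vectors as velocity, each for time $\delta/(n+1)$. Then go to $y(\sigma_0+\delta)$ at constant velocity.
- On $[\sigma_j,\sigma_j+\delta]$, $j\ge1$, use the affine interpolation of $y$ plus $\theta_j\min\{s-\sigma_j,\ \sigma_j+\delta-s\}$.

Since $y$ is differentiable at the $\sigma_j$, for bounded $\theta$ the new slopes are bounded as $\delta\to0$, and $y$ changes by $O(\delta)$. The change in $z(T)$ has the form $\delta^2(L_\delta\theta+r_\delta)$, where $r_\delta\in W_0$ is bounded and $L_\delta$ is linear with values in $W_0$. As $\delta\to0$, $L_\delta$ tends to the map
$$\theta\mapsto\frac14\sum_{j=1}^Ne^{(T-\sigma_j)A}C\theta_j,$$
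which is onto $W_0$. So for small $\delta$ the equation $L_\delta\theta=-r_\delta$ has a solution bounded independently of $\delta$.

For small $\delta$ the modified curve stays in $\mathscr S$, and it defines a process $\pi_\delta$ with the final state of $\pi$. These processes converge to $\pi$ in norm and energy. On the modified intervals this follows from the local boundedness of $\Lambda$, and elsewhere from (S⁺) and dominated convergence.

Each $\pi_\delta$ satisfies (B) by Remark 2.3. It also satisfies (5.1), with $W=W_0$. Indeed, every coordinate unit vector is its velocity on some interval, so the identity in (5.1) and analyticity give $\zeta\perp W_0$. Step i and a diagonal argument complete the proof. ∎

## 6. Explicit examples

**Example 6.1 (Every countable set is exceptional).** This is a variant of Alberti's example. Let $Q=\{q_j\}\subset\,]0,+\infty[$ be countable. Take $n=m=1$, $d=\ell=0$, $t=X=0$, $y'=u$ and $\mathscr S=\mathscr U=\mathbb R$. Put
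$$\Lambda(y,v)=\begin{cases}0&\text{if }2|yv|\le1,\\+\infty&\text{otherwise,}\end{cases}\qquad g(y)=\Gamma(y^2),\qquad\Gamma(\theta)=\sum_{j:\,q_j>\theta}2^{-j}.$$
The Lagrangian satisfies the hypotheses of [11], and $g$ is bounded and lower semicontinuous.

Every process satisfies $y(T)^2\le T$. Equality holds only for $y=\pm\sqrt s$, which is not Lipschitz. The Lipschitz curves $\sqrt{s+\delta}-\sqrt\delta$ have zero energy, and for them $y(T)^2\to T$ as $\delta\to0$. Hence $V(T)=\Gamma(T)$ and $V_\infty(T)=\Gamma(T^-)$. The phenomenon occurs exactly for $T\in Q$, so Corollary 3.8 is optimal.

**Example 6.2 (One contact at zero speed).** On $I=[-1,1]$, with $y'=u\in\mathbb R^2$, consider
$$\min\int_{-1}^1(y_2+y_1^6)^2\,(y_1')^{12}\,ds:\qquad y_2+s^2\le0,\qquad y(\pm1)=(\pm2,-64).$$
The Lagrangian is autonomous, polynomial and convex in the velocity. The curve $(2s^{1/3},-64s^2)$ has zero energy. It touches the obstacle only at $s=0$, where $\partial_sc=0$.

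Let $y$ be a Lipschitz competitor; we follow Manià's argument. By the symmetry $(s,y_1)\mapsto(-s,-y_1)$ we may assume $y_1(0)\le0$. Then there are $0<\alpha<\beta<1$ such that $y_1(s)s^{-1/3}$ equals $1/4$ at $\alpha$, equals $1/2$ at $\beta$, and lies between these values on $[\alpha,\beta]$. On that interval $y_2+y_1^6\le-s^2+y_1^6\le-63y_1^6$. By Jensen's inequality, the energy is at least
$$\int_\alpha^\beta(y_1y_1')^{12}\,ds\ge\beta^{-11}\Big(\frac3{32}\beta^{2/3}\Big)^{12}\ge\Big(\frac3{32}\Big)^{12}.$$
So the phenomenon occurs, although the sign condition in Corollary 3.4(2) fails at one instant only.

**Example 6.3 (Time dependence in the equation for $y$).** On $[0,1]$, with no end cost, consider
$$\min\int_0^1(y_1-1)^2\,ds:\qquad y_1'=u,\quad y_2'=su,\quad y(0)=0,\quad y\in\mathscr S=\{4y_2=y_1^4\}.$$
The curve $(s^{1/3},s^{4/3}/4)$ is a competitor with energy less than $1$.

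For any competitor, the constraint gives $(y_1^3-s)u=0$ a.e. Suppose that $u$ is bounded and that $y_1=0$ on $[0,\tau]$ for some $\tau\in[0,1[$. Then $y_1^3<s$ immediately to the right of $\tau$, so $u=0$ there. It follows that $y\equiv0$, whose energy is $1$. Thus the phenomenon occurs, and Corollary 3.2 does not extend to time-dependent $h$.
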